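# Random Sketches of Chaos: A Universal Limit for Posterior Estimation from Time Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wieck-Sosa and Shalizi recently argued that time averages of a few random features can replace learned summaries in neural posterior estimation. Their theorem gives consistency for real analytic models, but it does not compare random with learned summaries. We make this comparison, in the large-sample limit, for noisy observations of transversal $p$-parameter families of chaotic, piecewise expanding interval maps. With $k\ge p+2$ random Fourier features, the posterior satisfies a Bernstein–von Mises theorem at almost every parameter, the rate is $\sqrt{n\log n}$, and the information has a Wishart-type limit across parameters. For every admissible set of $k$ time-averaged features, hand-crafted or learned, the error is bounded below by a Student law with $k-p+1$ degrees of freedom that does not involve the features. Random features attain this bound as the observation noise tends to zero, and in that regime $k+1$ random features beat any $k$ learned ones.

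## 1. Introduction

A time series $X_1,\ldots,X_n$ in $\mathbb R^d$ is generated by a simulator with an unknown parameter $\theta_0\in\Theta\subset\mathbb R^p$. The likelihood is out of reach, so inference rests on the posterior given a summary $S_n$. This posterior is the target of neural posterior estimation (NPE).

Wieck-Sosa and Shalizi (2026c) take $S_n$ to be the time average of $k\ge2p+1$ random Fourier features. They prove consistency for real analytic models, and they conclude from experiments that learning the summary is unnecessary. Consistency cannot decide that question, since good and poor summaries can both be consistent. In a smooth model, the information in a time average depends on how well the features line up with the score.

We show that the situation is different for a class of chaotic simulators. Such simulators are among the main reasons for using summaries (Wood, 2010; Shalizi, 2021). In our class the mean of the summary is almost nowhere differentiable in $\theta$. Its slope, viewed at finer and finer scales, behaves like a random walk. The covariance of that walk is proportional to the covariance that the chaotic dynamics give to the summary itself. The two cancel in the information, which then depends only on the number of features and on their sensitivity to observation noise.

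This gives a lower bound that is common to all summaries of dimension $k$. Random features have the optimal rate at every noise level, and they attain the bound in the small-noise limit.

### 1.1 Related Work

Table 1 contrasts our results with the usual theory. The symbols are defined in Sections 2 and 3.

*Table 1. Posterior given $k$ time averages.*

| | Smooth models | This paper |
|---|---|---|
| Rate | $\sqrt n$ | $\sqrt{n\log n}$ |
| Limiting information | $\nabla\Phi^\top\Gamma^{-1}\nabla\Phi$ | $\Lambda^{1/2}\Xi^\top R\,\Xi\Lambda^{1/2}$, with $\Xi$ Gaussian |
| Features matter through | alignment with the score | number and noise sensitivity |

Gaussian limits for summary-based posteriors are proved by Frazier et al. (2018) and Li and Fearnhead (2018) when the limiting mean of the summary is differentiable. Frazier et al. (2024) study neural approximations. Calibrating chaotic models from time averages is common practice (Cleary et al., 2021).

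Random Fourier features (Rahimi and Recht, 2007) were proposed as summaries by Shalizi (2021), who hoped that they would be nearly as efficient as optimal ones. The guarantees of Wieck-Sosa and Shalizi (2026a,b,c) use the finite witness theorem of Amir et al. (2023). They require analyticity in $\theta$, which fails in our models by Theorem 1(c).

Our starting point is the failure of linear response. Keller (1982) proved that invariant densities of piecewise expanding maps have modulus of continuity $h\log(1/h)$. Baladi and Smania (2008) showed that transversal perturbations can destroy differentiability. The closest result to ours is that of de Lima and Smania (2018). For one parameter and one turning point, they express difference quotients of averages as sums along the critical orbit. They then deduce a central limit theorem from the invariance principle of Schnellmann (2015). Contreras (2016) and arXiv:2612.32647 study the almost sure modulus in the same setting.

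Steps 1 and 2 of Appendix B adapt the decomposition of de Lima and Smania. To our knowledge, the matrix limit for several parameters and critical orbits, the transience in Theorem 1(c), and the statistical conclusions are new. We also borrow dyadic martingales from the study of Zygmund functions (Anderson and Pitt, 1989), and an escape argument from Dvoretzky and Erdős (1951).

## 2. Methods and Main Ideas

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\varsigma(D)$ for the smallest singular value of $D$, and $d_{TV}$ for total variation distance. For functions on $[0,1]$, $\|w\|_1$ is the Lebesgue $L^1$ norm and $\|w\|_{BV}$ is the supremum plus the total variation. The $k\times p$ matrix $\Xi$ and the vector $\zeta\in\mathbb R^p$ have independent $\mathcal N(0,1)$ entries and are independent of everything else.

### 2.1 Features and Sketches

Fix a lag $m\ge0$. A feature map $\varphi:\mathbb R^{(m+1)\times d}\to\mathbb R^k$ defines the sketch and its mean,
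$$S_n=\frac1{n-m}\sum_{t=m+1}^n\varphi(X_{t-m:t}),\qquad \Phi(\theta)=\mathbb E_\theta S_n .$$

Call $\varphi$ **admissible** if it is Lipschitz, it is $C^1$ outside a closed null set, and no vector $v\neq0$ makes $v^\top\sum_{t=0}^m\varphi(x_{t:t+m})$ independent of $x_m$. The last condition only excludes linear combinations of the sketch that ignore all but the first and last $m$ observations. A convolutional network with ReLU or tanh activations and $k$ non-redundant average-pooled channels is admissible.

The **random Fourier features** are $\varphi_i(x)=\cos(\langle\Omega_i,x\rangle+\alpha_i)$. The pairs $\vartheta_i=(\Omega_i,\alpha_i)$ are independent, with $\Omega_i$ standard Gaussian and $\alpha_i$ independently uniform on $(-\pi,\pi)$.

### 2.2 The Posterior and the Slope at a Given Scale

Given a reference density $\pi$, NPE fits the conditional law $\Pi_n(\cdot\mid S_n)$ of $\theta$ given $S_n$. We study this law directly.

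Since $\Phi$ has no gradient, we use a substitute. Let $Q$ be the dyadic cube of side $2^{-M}$ that contains $\theta$. The $j$-th column of $D_M(\theta)\in\mathbb R^{k\times p}$ is $2^M$ times the difference between the averages of $\Phi$ over the upper and lower faces of $Q$ in direction $j$. We set $D_M=0$ if $Q\not\subset\Theta$. A sample of size $n$ probes the scale $M_n=\lfloor\log_4n\rfloor$.

For uniformly distributed $\theta$, the matrices $D_M(\theta)$ form a martingale in $M$. The proofs identify its covariance, show that it escapes from the rank-deficient matrices, and transfer these facts to the posterior.

## 3. Theory

### 3.1 The Model

Let $\Theta$ be a compact box with nonempty interior. We observe
$$Z_{t+1}=T_\theta(Z_t),\qquad X_t=H(Z_t)+\sigma\varepsilon_t .$$
Here $T_\theta$ maps $[0,1]$ to itself, $H:[0,1]\to\mathbb R^d$ is Lipschitz, $\sigma>0$ is known, and the $\varepsilon_t$ are iid $\mathcal N(0,I_d)$. The state $Z_1$ has the invariant density $\rho_\theta$ and is independent of the noise.

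### 3.2 Assumptions

The first assumption makes the dynamics chaotic.

**Assumption 1.** There are $C^3$ breakpoints $0=b_0<b_1(\theta)<\cdots<b_N=1$. On the $\nu$-th interval between them, $T_\theta(z)=f_\nu(\theta,z)$. Each $f_\nu$ is jointly $C^3$ on a neighborhood of the closure of its domain, and $|\partial_zf_\nu|\ge\kappa>1$.

Write $\mathcal B(\theta)=\{b_0,\ldots,b_N\}$. At a breakpoint, $T_\theta$ uses a fixed adjacent branch. Let $L_\theta w(y)=\sum_{T_\theta z=y}w(z)/|T_\theta'(z)|$ be the transfer operator. The second assumption is uniform mixing.

**Assumption 2.** For some $C$ and $\gamma<1$, and all $\theta,j,w$,
$$\Big\|L_\theta^jw-\rho_\theta\int w\Big\|_{BV}\le C\gamma^j\|w\|_{BV}.$$

The endpoints of the branch images are the functions $f_\nu(\theta,b_{\nu-1}(\theta))$ and $f_\nu(\theta,b_\nu(\theta))$. We suppose that each is identically $0$, is identically $1$, or takes values in $(0,1)$. List the distinct functions of the last kind as $\xi_{1,0},\ldots,\xi_{r,0}$. Define the *critical orbits* $\xi_{i,j}=T_\theta^j\xi_{i,0}$, the derivatives $A_{i,j}=(T_\theta^j)'(\xi_{i,0})$, and the transversality vectors
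$$a_i(\theta)=\nabla\xi_{i,0}+\sum_{j\ge1}\frac{(\nabla_\theta T_\theta)(\xi_{i,j-1})}{A_{i,j}} .$$

The jump that the branch ends create in $L_\theta w$ at $\xi_{i,0}$ is
$$J_i(\theta;w)=\sum_{\nu:\,f_\nu(\cdot,b_{\nu-1})\equiv\xi_{i,0}}\frac{w(b_{\nu-1}^+)}{T_\theta'(b_{\nu-1}^+)}-\sum_{\nu:\,f_\nu(\cdot,b_\nu)\equiv\xi_{i,0}}\frac{w(b_\nu^-)}{T_\theta'(b_\nu^-)} .$$
Put $J_i(\theta)=J_i(\theta;\rho_\theta)$. With $\lambda(\theta)=\int\rho_\theta\log|T_\theta'|$ the Lyapunov exponent, set
$$\Lambda(\theta)=\frac1{2\lambda(\theta)}\sum_{i=1}^rJ_i(\theta)^2\,a_i(\theta)a_i(\theta)^\top .$$
This matrix depends only on the dynamics. The next assumption says that the parameter moves the critical orbits, and moves different orbits differently.

**Assumption 3.** For almost every $\theta$, the critical orbits avoid $\mathcal B(\theta)$, the vectors $a_i(\theta)$ are nonzero and pairwise non-parallel, and $\Lambda(\theta)\succ0$.

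**Assumption 4.** The density $\pi$ is continuous and positive on $\Theta$.

The last assumption is used only for random features.

**Assumption 5.** The first coordinate of $H(z)$ is $z$, and the law of $Z_{1:m+1}$ determines $\theta$.

### 3.3 Results

Define the total and the dynamical covariance of the sketch by
$$\Gamma(\theta)=\lim_nn\operatorname{Cov}_\theta(S_n),\qquad \Sigma(\theta)=\lim_nn\operatorname{Cov}_\theta\big(\mathbb E[S_n\mid Z_{1:n}]\big).$$
Appendix A shows that $0\preceq\Gamma-\Sigma\preceq C\sigma^2I$, and that $\Gamma\succ0$ for admissible features. Thus $R=\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$ satisfies $R\preceq I$. It measures the fraction of the variance that is due to the dynamics.

Our first result describes the slope. *Stable* convergence means convergence in law jointly with any fixed measurable function of $\theta$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varphi$ be Lipschitz.*

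*(a) For almost every $\theta$ and every $A>0$, uniformly over $M^{-A}\le2^M\|h\|\le M^A$,*
$$\Phi(\theta+h)-\Phi(\theta)=D_M(\theta)h+O(\|h\|\log^2M).$$

*(b) If $\theta$ is drawn from any density, then $D_M(\theta)/\sqrt{M\log4}$ converges stably to $\Sigma(\theta)^{1/2}\,\Xi\,\Lambda(\theta)^{1/2}$.*

*(c) Let $k\ge p+2$. For almost every $\theta$ with $\Sigma(\theta)\succ0$, we have $\varsigma(D_M(\theta))\ge M^{0.49}$ for all large $M$, and $\|\Phi(\theta+h)-\Phi(\theta)\|/\|h\|\to\infty$ as $h\to0$.*

Our second result is a frequentist Bernstein–von Mises theorem. It concerns parameters at which
$$\Sigma(\theta_0)\succ0\quad\text{and}\quad\Phi(\theta)\ne\Phi(\theta_0)\text{ for all }\theta\neq\theta_0. \tag{1}$$
With $D=D_{M_n}(\theta_0)$ and $\Gamma=\Gamma(\theta_0)$, define
$$\mathcal I_n=nD^\top\Gamma^{-1}D,\qquad \hat\theta_n=\theta_0+n\,\mathcal I_n^{-1}D^\top\Gamma^{-1}\big(S_n-\Phi(\theta_0)\big).$$
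Let $\bar\theta_n$ be the coordinatewise posterior median. Let $\mathbb P$ be the joint law of $\theta_0\sim\pi$ and the data.

**Theorem 2.** *Let Assumptions 1–4 hold, let $\varphi$ be admissible, and let $k\ge p+2$. For almost every $\theta_0$ satisfying (1),*
$$\mathbb E_{\theta_0}\,d_{TV}\big(\Pi_n(\cdot\mid S_n),\,\mathcal N(\hat\theta_n,\mathcal I_n^{-1})\big)\to0,\qquad \mathcal I_n^{1/2}(\hat\theta_n-\theta_0)\Rightarrow\zeta. \tag{2}$$
*If (1) holds almost everywhere, then under $\mathbb P$, with $\Lambda$ and $R$ evaluated at $\theta_0$,*
$$\frac{\mathcal I_n}{n\log n}\Rightarrow\Lambda^{1/2}\Xi^\top R\,\Xi\Lambda^{1/2},\qquad \sqrt{n\log n}\,(\bar\theta_n-\theta_0)\Rightarrow\Lambda^{-1/2}(\Xi^\top R\,\Xi)^{-1/2}\zeta. \tag{3}$$

By (2), equal-tailed credible intervals have asymptotically exact coverage. Suppose the density estimator is consistent as the number of simulations grows, as in Assumption 9 of Wieck-Sosa and Shalizi (2026c). Then (2) also holds for the output of NPE with enough simulations, by the triangle inequality.

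Our third result bounds all summaries at once. For $k\ge p$, let $\chi_{k-p+1}$ be an independent chi variable with $k-p+1$ degrees of freedom, and define
$$F_k(x)=\mathbb P\Big(\big\|\Lambda(\theta_0)^{-1/2}\zeta\big\|\big/\chi_{k-p+1}\le x\Big).$$
This function does not depend on $\varphi$, $m$, $H$, $d$ or $\sigma$. For each $x>0$ it is strictly increasing in $k$.

**Theorem 3.** *Let Assumptions 1–4 hold and let $k\ge p$. For every admissible $\varphi$, all estimators $\tilde\theta_n=\tilde\theta_n(S_n)$, and every $x>0$,*
$$\limsup_n\ \mathbb P\big(\sqrt{n\log n}\,\|\tilde\theta_n-\theta_0\|\le x\big)\le F_k(x).$$
*The features may also be retrained for each $n$, independently of the observed data, within any class of admissible $C^1$ maps that has a common Lipschitz constant and is compact under local $C^1$ convergence.*

If $k=p$ or $k=p+1$, then $\mathbb E\chi_{k-p+1}^{-2}=\infty$. Fatou's lemma then gives $n\log n\,\mathbb E\|\tilde\theta_n-\theta_0\|^2\to\infty$, however the features were chosen. In particular, the familiar choice of one summary per parameter has errors that are at best Cauchy.

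Our last result shows that random features attain the bound.

**Theorem 4.** *Let Assumptions 1–5 hold and draw $k\ge p+2$ random Fourier features. With probability one, for every $\sigma>0$ the features are admissible and (1) holds almost everywhere, so Theorem 2 applies. Moreover, for every $x>0$,*
$$\lim_{\sigma\to0}\ \lim_{n\to\infty}\ \mathbb P\big(\sqrt{n\log n}\,\|\bar\theta_n-\theta_0\|\le x\big)=F_k(x).$$
*Hence, for each $x$ and all sufficiently small $\sigma$, the inner limit exceeds what any admissible summary of dimension $k-1$ can achieve.*

Since $2p+1\ge p+2$, this covers the sketch size proposed by Wieck-Sosa and Shalizi.

## 4. Examples

We check the assumptions for three data generating processes (DGPs), taking $H(z)=z$ and $m\ge1$. Assumption 1 is clear. Assumption 5 holds because the law of $(Z_1,Z_2)$ determines $T_\theta$ on the support of $\rho_\theta$.

In each example, $T_\theta$ or $T_\theta^2$ has slopes above $2$ and branch lengths bounded below. This gives a uniform Lasota–Yorke (1973) inequality. There is also a unique invariant density, and every interval in its support has an iterate that covers the support. So each $L_\theta$ has a spectral gap, and $\rho_\theta$ is bounded below on its support. By Keller and Liverani (1999), a uniform Lasota–Yorke inequality and continuity of $\theta\mapsto L_\theta$ from $BV$ to $L^1$ make the gap locally uniform. Assumption 2 follows by compactness.

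**DGP 1: Tent Map.** Let $T_\theta(z)=\theta\min(z,1-z)$ with $\Theta\subset(7/4,2)$. The covering property is classical, and $1/2$ is interior to the support. Thus $r=1$, $\xi_{1,0}=\theta/2$ and $J_1\neq0$.

The derivatives $d_j=\partial_\theta\xi_{1,j}$ satisfy $|d_{j+1}|\ge\theta|d_j|-1/2$ and $|d_1|=\theta-1>1/(2\theta-2)$. Hence $|a_1|=\lim|d_j|/\theta^j>0$. For each itinerary, $\xi_{1,j}$ is a nonconstant polynomial in $\theta$, so it meets a breakpoint only on a null set.

**DGP 2: Autoregression Modulo One.** Let $T_\theta(z)=\beta z+\alpha\bmod1$ with $\theta=(\alpha,\beta)$, on a box where $\beta>2$, $0<\alpha<1$ and $\alpha+\beta\notin\mathbb Z$. An interval either contains a full branch or has a piece whose image is at least $\beta/2$ times as long as the interval. This proves covering.

There are two critical orbits, with $J_1=\rho_\theta(0^+)/\beta$ and $J_2=-\rho_\theta(1^-)/\beta$. Also
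$$a_1=\sum_{j\ge0}\beta^{-j}(1,T_\theta^j0)^\top,\qquad a_2=\sum_{j\ge0}\beta^{-j}(1,T_\theta^j1)^\top .$$
The first coordinates agree and the second differ by at least $1-1/(\beta-1)>0$. So these vectors are independent. Hitting a breakpoint forces one of countably many polynomial equations with nonzero $\alpha$-derivative, which defines a null set.

**DGP 3: Nonlinear Map with $p$ Unknown Heights.** Take $2p+1$ fixed intervals and $C^3$ diffeomorphisms $q_\nu$ of them onto $[0,1]$. Set $f_\nu=q_\nu$ for odd $\nu$ and $f_{2i}=\theta_iq_{2i}$, with $\Theta\subset(0,1)^p$ and $\kappa>3$. An interval that contains no odd branch meets at most three branches, so covering follows as before.

Here $\xi_{i,0}=\theta_i$ and $J_i\ne0$. The vector $a_i$ and all its partial sums lie within $1/(\kappa-1)<1/2$ of the $i$-th basis vector in the $\ell^1$ norm. Thus the $a_i$ are independent. Also $\partial_{\theta_i}\xi_{i,j}\neq0$ for each itinerary, so breakpoints are avoided almost everywhere.

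**Interpretation of Results.** For the tent map with three features, the information behaves like $n\log n\cdot\Lambda\chi_3^2$ at small noise. This holds for any three admissible features satisfying (1), whether designed, trained or drawn at random. At a fixed noise level, training can improve the limit only by moving $R$ toward $I$.

## 5. Conclusion and Future Work

For transversal piecewise expanding dynamics, the large-sample value of a time-averaged summary is determined by its dimension and its sensitivity to noise. Random sketches give calibrated posteriors at the optimal rate. In the small-noise limit they also give the optimal error law.

The results have three limitations. First, they compare summaries with each other and not with the full data. Second, the gain over $\sqrt n$ is logarithmic, and the order of limits in Theorem 4 matters. Heuristically, a feature that reads $\theta$ from consecutive observations carries information of order $n/\sigma^2$, which $n\log n$ overtakes only for very large $n$. We make no finite-sample claim. Third, the logistic and Hénon maps are not covered. Their averages can be much rougher, and it would be interesting to know whether a universal limit survives there.

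## A. Preliminaries

Throughout, $\theta'=\theta+h$, and the positive constants $c,C$ may change from line to line. We may assume $\varphi(0)=0$. Put
$$g_\theta(z)=\mathbb E_\theta[\varphi(X_{1:m+1})\mid Z_1=z],\qquad \bar g_\theta=g_\theta-\Phi(\theta).$$
Then $g_\theta(z)$ is a fixed Lipschitz function of $(z,T_\theta z,\ldots,T_\theta^mz)$, so $\|g_\theta\|_{BV}\le C$. The first lemma collects standard facts (Keller, 1982; Rousseau-Egele, 1983).

**Lemma 1.** *The following hold uniformly in $\theta$.*

*(a) We have $\|(L_{\theta'}-L_\theta)w\|_1\le C\|h\|\|w\|_{BV}$ and $\|g_{\theta'}-g_\theta\|_1\le C\|h\|$. For $\|h\|\le1/2$, we have $\|\Phi(\theta')-\Phi(\theta)\|\le C\|h\|\log(1/\|h\|)$.*

*(b) The functions $\lambda,\Sigma,\Gamma$ are Hölder continuous, and $0\preceq\Gamma-\Sigma\preceq C\sigma^2I$.*

*(c) Let $\|w\|_{BV}\le1$, $\int w\rho_\theta=0$, $z\sim\rho_\theta$, and $w_l=\sum_{j<l}w(T_\theta^jz)$. Then $\operatorname{Var}w_l=lv_w+O(1)$ for some $v_w\ge0$, and $w_l/\sqrt l\Rightarrow\mathcal N(0,v_w)$ uniformly in $w$. For each finite $q$, $\|\max_{j\le l}|w_j|\|_{L^q}\le C_q\sqrt l$.*

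*Proof.* The inverse branches, their derivatives and the ends of their domains move by $O(\|h\|)$. This gives the first bound. Outside a set of measure $C^{j+1}\|h\|$, the first $j$ iterates of $z$ under the two maps use the same branches and differ by at most $C^j\|h\|$. This gives the second bound. In the identity
$$\rho_{\theta'}-\rho_\theta=\sum_{j\ge0}L_\theta^j(L_{\theta'}-L_\theta)\rho_{\theta'},$$
the terms have $L^1$ norm at most $C\min(\|h\|,\gamma^j)$. This gives the third.

The $j$-th autocovariance of $g_\theta$ is $O(\gamma^j)$. By the preceding bounds it changes by at most $C^{j+1}\|h\|^{1/2}$, so $\Sigma$ is Hölder. The same bounds apply to $\lambda$. By the law of total variance, $\Gamma-\Sigma$ is positive semidefinite and is a sum of $2m+1$ expected conditional covariances. Each conditional covariance is $O(\sigma^2)$ and is Lipschitz in finitely many consecutive states. This proves (b).

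For (c), the variance formula follows from the decay of covariances. Apply analytic perturbation theory to $u\mapsto L_\theta(e^{tw}u)$ on $BV$. Assumption 2 gives uniform resolvent bounds, so for complex $|t|\le c$,
$$\mathbb Ee^{tw_l}=(1+O(|t|))\exp\big(l(t^2v_w/2+O(|t|^3))\big)+O(e^{-cl}).$$
Imaginary $t$ gives the limit theorem. Taking $t=\pm c/\sqrt l$ gives $\|w_l\|_{L^q}\le C_q\sqrt l$. For stationary sequences and $q>2$, such a bound extends to maxima of partial sums (Serfling, 1970). ∎

Next comes a local limit theorem. It uses the splitting method, as in Bally and Caramellino (2016).

**Lemma 2.** *Let $\varphi$ be admissible and let $Y_n=\sqrt n(S_n-\Phi(\theta))$. Then $\Gamma(\theta)\succ0$ for all $\theta$. For large $n$ there are densities $q_{n,\theta}$ with the following properties.*

*(a) The law of $Y_n$ under $\theta$ is within $Ce^{-cn}$ of $q_{n,\theta}$ in total variation.*

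*(b) For every $A$, $q_{n,\theta}(y)\le C_A(1+\|y\|)^{-A}$.*

*(c) If $\theta_n\to\theta$, then $q_{n,\theta_n}$ converges uniformly and in $L^1$ to the density of $\mathcal N(0,\Gamma(\theta))$.*

*Proof.* Lemma 1(c) applies to $\mathbb E[Y_n\mid Z_{1:n}]$. Given $Z_{1:n}$, the remainder is a normalized sum of centered $m$-dependent vectors with bounded moments. Its conditional covariance is, up to $O(1/n)$, a time average of a $BV$ function of the state. Along $\theta_n\to\theta$, that average tends in probability to $\Gamma(\theta)-\Sigma(\theta)$. Applying the $m$-dependent central limit theorem conditionally gives $Y_n\Rightarrow\mathcal N(0,\Gamma(\theta))$. All moments of $Y_n$ are bounded uniformly in $n$ and $\theta$.

Let $F(x_{0:2m})=\sum_{t=0}^m\varphi(x_{t:t+m})$. Consider its partial derivatives in the coordinates of $x_m$, at points near which it is $C^1$. By admissibility they span $\mathbb R^k$. Choose $k$ such points, and one coordinate at each, that give independent derivatives.

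Concatenate the points into a block of $k(2m+1)$ observations. Write a block as $(u,u')$, where $u\in\mathbb R^k$ holds the chosen coordinates. The sum $F^*(u,u')$ of the $k$ copies of $F$ contains all terms of the sketch that involve $u$. The inverse function theorem gives boxes $O,O'$ and a cube $\mathcal C$ such that, for every $u'\in O'$, the map $F^*(\cdot,u')$ is a diffeomorphism on $O$ whose image contains $\mathcal C$.

Cut the series into disjoint blocks. Condition on $Z_{1:n}$ and on all coordinates except the $u$'s. The variables $F^*$ of different blocks are then independent. Since $H$ is bounded, the Gaussian densities are bounded below on $O$ and $O'$. So whenever $u'\in O'$, we may generate $F^*$ by tossing a coin with fixed success probability and, on success, drawing uniformly from $\mathcal C$.

Except with probability $Ce^{-cn}$, there are at least $\lfloor c'n\rfloor$ successes. On that event $Y_n=Y_n'+U_n$, where $U_n$ is the centered, normalized sum of the first $\lfloor c'n\rfloor$ uniform variables. Off that event, set $Y_n'=0$ and draw $U_n$ afresh. Then $U_n$ is independent of $Y_n'$. Let $q_{n,\theta}$ be the density of $Y_n'+U_n$. This gives (a).

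The densities of $U_n$ are uniformly Lipschitz, by Fourier inversion. They are at most $Ce^{-c\|y\|}$, by unimodality of the independent coordinates and Hoeffding's inequality. Since $Y_n'$ has bounded moments, (b) follows. The $q_{n,\theta}$ are uniformly bounded and Lipschitz, so their weak limit is nondegenerate and the convergence is uniform. Scheffé's lemma completes (c). ∎

We turn to the critical orbits. Let $a_i^{(l)}$ be the series for $a_i$ truncated at $j=l$, and let $J_i^{(l)}(\theta)=J_i(\theta;L_\theta^l1)$. If $\xi_{i,0},\ldots,\xi_{i,j-1}$ avoid $\mathcal B$, the chain rule gives
$$\nabla\xi_{i,j}=A_{i,j}\,a_i^{(j)}. \tag{4}$$

**Lemma 3.** *Uniformly in $\theta$, $\|a_i-a_i^{(l)}\|+|J_i-J_i^{(l)}|\le Ce^{-cl}$. On a convex parameter set where no critical orbit meets $\mathcal B$ up to time $l$, both truncations are Lipschitz with constant $C^{l+1}$.*

*Proof.* The first claim follows from Assumptions 1 and 2. The second is the chain rule for $a_i^{(l)}$. For $J_i^{(l)}$, note that $L_\theta^l1(b^\pm)$ is a sum over at most $N^l$ inverse branches, each with gradient at most $C^l$. The set of these branches can change only when a preimage of $b^\pm$ of order less than $l$ equals some $\xi_{i',0}$. That critical orbit would then meet $\mathcal B$. ∎

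Call an interior parameter $\theta^*$ *regular* if it has the properties in Assumption 3. By Lemma 3, $a_i$, $J_i$ and $\Lambda$ are continuous at $\theta^*$. Fix a small dyadic cube $Q^*\ni\theta^*$ on which $\Lambda\succeq cI$ and the $a_i$ are uniformly nonzero and non-parallel. Countably many such cubes cover almost all of $\Theta$, so it suffices to prove Theorem 1 on $Q^*$.

The next proof uses parameter partitions like those of Schnellmann (2015).

**Lemma 4.** *If $Q^*$ is small enough, then for all $i,j$ and $\epsilon>0$,*
$$\operatorname{Leb}\{\theta\in Q^*:\operatorname{dist}(\xi_{i,j}(\theta),\mathcal B(\theta))\le\epsilon\}\le C\epsilon .$$

*Proof.* Fix $i$ and drop it from the notation. Vary one coordinate of $\theta$ in which $a(\theta^*)$ is nonzero, hold the others fixed, and denote the derivative by a dot. A *$j$-piece* is a maximal interval on which each of $\xi_0,\ldots,\xi_{j-1}$ stays inside one branch.

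By (4), there is $j_0$ such that $|\dot\xi_j|\asymp|A_j|$ for $j\ge j_0$. For a $j$-piece $\omega$ it follows that $|\omega|\le C\kappa^{-j}$ and $|\xi_t(\omega)|\le C\kappa^{t-j}$ for $t\le j$. Summing these bounds shows that $|A_j|$, and hence $|\dot\xi_j|$, varies on $\omega$ by a bounded factor. Enlarge $j_0$ so that $|\dot\xi_j|>2\max|\dot b_\nu|$. Then each $j$-piece contains at most $N$ pieces of the next generation.

Choose $l$ such that $|\dot\xi_{j+l}|\ge4|\dot\xi_j|$ for $j\ge j_0$. Shrink $Q^*$ so that all critical orbits stay uniformly away from $\mathcal B$ up to time $j_0+l$.

For a small fixed $\eta$, a $j$-piece with $|\xi_j(\omega)|<\eta$ is cut at most once in the next $l$ steps. Indeed, after a cut, each half stays within $O(\eta)$ of $0$, of $1$, or of one of the first $l$ points of a critical orbit. These points are away from the interior breakpoints. For every other $j$-piece, $\sup_\omega1/|\dot\xi_j|\le C|\omega|/\eta$.

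Therefore $N_j=\sum_\omega\sup_\omega1/|\dot\xi_j|$ satisfies $N_{j+l}\le N_j/2+C$. There is only one piece for $j\le j_0+l$, so $N_j$ is bounded for $j\ge j_0$. The set in the lemma meets our line in measure at most $C\epsilon N_j$, and Fubini's theorem gives the bound. For $j<j_0$, the distance is bounded below. ∎

For a large integer $M$, put $\ell=\lceil\log^2M\rceil$. Call $\theta\in Q^*$ **good** if $\operatorname{dist}(\xi_{i,j},\mathcal B)\ge2^{-\ell}$ for all $i$ and all $j\le M^2$. By Lemma 4, the bad set has measure $O(e^{-c\ell})$, which is smaller than any power of $1/M$. By Borel–Cantelli, almost every $\theta$ is good for all large $M$.

**Lemma 5.** *Let $\theta$ be good and let $l\le j\le M^2$.*

*(a) Suppose $|z-\xi_{i,l}|\,|A_{i,j}/A_{i,l}|\le2^{-2\ell}$. For $l\le t\le j$, the point $T_\theta^{t-l}z$ lies in the same branch as $\xi_{i,t}$, within $C\kappa^{t-j}2^{-2\ell}$ of it. Also $(T_\theta^{t-l})'(z)=(1+O(2^{-2\ell}))A_{i,t}/A_{i,l}$.*

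*(b) Suppose $\|h\|\,|A_{i,j}|\le2^{-2\ell}$. For $t\le j$, the point $\xi_{i,t}(\theta')$ lies inside the same branch as $\xi_{i,t}(\theta)$, within $C\|h\||A_{i,t}|$ of it. Also $A_{i,t}(\theta')=(1+O(2^{-2\ell}))A_{i,t}(\theta)$.*

*(c) If $\|h\|\le2^{-M^{1/3}/2}$, then $a_i$ and $J_i$ change by $O(e^{-c\ell})$ between $\theta$ and $\theta'$.*

*Proof.* For (a) and (b), use induction on $t$ along the segment from $\xi_{i,l}$ to $z$, or from $\theta$ to $\theta'$. The derivative bound at time $t$ gives the distance bound, using (4) in case (b). That distance is much smaller than $2^{-\ell}$, so no breakpoint is met. The distances grow geometrically and sum to $O(2^{-2\ell})$. Since $\log|T'|$ is Lipschitz on each branch, the derivative bound follows at time $t+1$. Part (c) follows from (b) and Lemma 3 with $l=\ell$. ∎

## B. Proof of Theorem 1

There are six steps. The constants in Steps 1–5 depend on $\varphi$ only through its Lipschitz constant. Define
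$$\tau_i(s)=\min\{j:|A_{i,j}|\ge2^s\},\qquad V_i(s)=\sum_{j<\tau_i(s)}\bar g_\theta(\xi_{i,j}),\qquad W_s=-\sum_iJ_i\,V_i(s)\,a_i^\top .$$
Since $\kappa\le|T'|\le C$, both $V_i(s)$ and $W_s$ change by at most $C(1+|s-s'|)$ when $s$ is replaced by $s'$.

In Steps 1 and 2, $\theta$ is good, $M^{1/3}/2\le s\le4M$, and $\epsilon=2^{-s}$. We show that
$$\Phi(\theta+h)-\Phi(\theta)=W_sh+O(\ell\epsilon)\qquad\text{for }\|h\|\le\epsilon. \tag{5}$$

**Step 1. Short intervals.** Put $U(w)=\sum_{j\ge0}\int\bar g_\theta L_\theta^jw$. By Assumption 2, for every integer $t\geq0$,
$$\|U(w)\|\le C\big(t\|w\|_1+\gamma^t\|w\|_{BV}\big). \tag{6}$$
Let $E$ be an interval of length $O(\epsilon)$ that lies within $C^\ell\epsilon$ of $\xi_{i,l}$, where $l\le\ell$. We claim that
$$U(1_E)=|E|\,V_i(s)+O(\ell\epsilon). \tag{7}$$

Set $j^*=\tau_i(s-C_1\ell)$. If $C_1$ is large enough, Lemma 5(a) applies on $E$ up to time $j^*+m$. For $z\in E$ we get
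$$\sum_{j<j^*-l}\bar g_\theta(T_\theta^jz)=\sum_{l\le j<j^*}\bar g_\theta(\xi_{i,j})+O(1)=V_i(s)+O(\ell).$$
The remaining terms of $U(1_E)$ sum to $U(L_\theta^{j^*-l}1_E)$. This function involves a single inverse branch. Its $L^1$ norm is $O(\epsilon)$ and its $BV$ norm is at most $C|A_{i,l}/A_{i,j^*}|\le C^\ell\epsilon$. Now (6) with $t=O(\ell)$ proves (7).

**Step 2. Moving the jumps.** Since $U(w-L_\theta w)=\int\bar g_\theta w$, Lemma 1(a) gives
$$\Phi(\theta')-\Phi(\theta)=\int\bar g_\theta\rho_{\theta'}+O(\epsilon)=U\big((L_{\theta'}-L_\theta)\rho_{\theta'}\big)+O(\epsilon).$$
Replace $\rho_{\theta'}$ by $w=L_{\theta'}^\ell1$. By Lemma 1(a) and (6) with $t=O(s)$, this costs $O(s\gamma^\ell\epsilon)=O(\epsilon)$.

Every inverse branch $\psi$ of $T_{\theta'}^\ell$ satisfies the distortion bound $|\psi''|+|\psi'''|\le C|\psi'|$. Hence $w$ has bounded $C^2$ norm between the points $\xi_{i,l}(\theta')$, $l<\ell$. By induction on the number of iterates, its jump at $\xi_{i,l}(\theta')$ is
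$$J_i(\theta';L_{\theta'}^{\ell-1-l}1)\big/A_{i,l}(\theta'),$$
with jumps added where points coincide. By Lemma 5(b), these points are much farther than $\epsilon$ from the breakpoints.

Cut $[0,1]$ at these points and at the breakpoints. This gives $O(\ell)$ intervals, which correspond to each other under $\theta$ and $\theta'$. Extend each smooth piece of $w$ beyond its ends with bounded $C^2$ norm.

An interval with image $I_\theta$ and inverse branch $\psi_\theta$ contributes $u_\theta1_{I_\theta}$ to $L_\theta w$, where $u_\theta=(w\circ\psi_\theta)|\psi_\theta'|$. Write
$$u_{\theta'}1_{I_{\theta'}}-u_\theta1_{I_\theta}=(u_{\theta'}-u_\theta)1_{I_\theta}+u_{\theta'}(1_{I_{\theta'}}-1_{I_\theta}).$$
The first term is $O(\epsilon)$ in $BV$, because $\|u_{\theta'}-u_\theta\|_{C^1}=O(\epsilon)$. The second is a sum of two terms supported on intervals of length $O(\epsilon)$. On each we replace $u_{\theta'}$ by its value at the corresponding end of $I_{\theta'}$, at a cost of $O(\epsilon)$ in $BV$.

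Let $\chi[y,y']=1_{[y,1]}-1_{[y',1]}$, which has integral $y'-y$. Summing over the intervals gives
$$(L_{\theta'}-L_\theta)w=-\sum_i\sum_{l=0}^\ell\mu_{i,l}\,\chi_{i,l}+e,\qquad\|e\|_{BV}=O(\ell\epsilon),$$
where
$$\mu_{i,l}=\frac{J_i(\theta';L_{\theta'}^{\ell-l}1)}{A_{i,l}(\theta')},\qquad\chi_{i,0}=\chi[\xi_{i,0}(\theta),\xi_{i,0}(\theta')],\qquad\chi_{i,l}=\chi[T_\theta\xi_{i,l-1}(\theta'),\xi_{i,l}(\theta')].$$

We have $\sum_l|\mu_{i,l}|\le C$, and the numerator of $\mu_{i,l}$ is $J_i(\theta')+O(\gamma^{\ell-l})$. Taylor's formula, the definition of $a_i$ and Lemma 5(c) give
$$\sum_l\mu_{i,l}\int\chi_{i,l}=J_i(\theta)\,a_i(\theta)^\top h+O(e^{-c\ell}\epsilon).$$
Apply (7) to each $\chi_{i,l}$ and (6) to $e$. Since $\|V_i(s)\|\le CM$, we obtain (5).

**Step 3. The martingale.** Average (5), with $s$ lowered by a constant, over the faces of the dyadic cube containing $\theta$. For good $\theta$ this gives
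$$D_s(\theta)=W_s(\theta)+O(\ell),\qquad M^{1/3}\le s\le3M. \tag{8}$$
Part (a) follows from (5) with $s=\log_2(1/\|h\|)=M+O(\log M)$ and from (8) with $s=M$.

Give $Q^*$ the uniform law and the dyadic filtration $(\mathcal F_s)$. When $D_{s+1}$ is averaged over the children of a cube, the interior faces cancel. So $(D_s)$ is a martingale.

By (8), its increments are $O(\ell)$ on the good set. By Lemma 1(a), $\|D_s\|\le Cs$ everywhere. Hence the increments are $O(\ell)$ in every $L^q$. Burkholder's inequality gives, for $M^{1/3}\le s\le s+t\le3M$,
$$\Big\|\max_{j\le t}\|D_{s+j}-D_s\|\Big\|_{L^q}\le C_q\,\ell\sqrt t. \tag{9}$$

**Step 4. Conditional covariance.** Let $K=\lfloor M^{1/4}\rfloor$ and $M^{1/3}\le s\le M$. Let $Q$ be a dyadic cube of side $2^{-s}$ in which the fraction of bad points is at most $M^{-10}$. Fix a good $\theta\in Q$, and let $\theta'$ be uniform on $Q$. We show that $\Delta=D_{s+K}(\theta')-D_s(\theta')$ satisfies
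$$\mathbb E[\Delta_{uv}\Delta_{u'v'}]=K\log4\;\Sigma_{uu'}(\theta)\Lambda_{vv'}(\theta)+O(K^{5/6}). \tag{10}$$

**Step 4.1.** Put $j_i=\tau_i(s-3\ell)$, computed at $\theta$, and $y_i=\xi_{i,j_i}(\theta')$. By (4) and Lemma 5, the function $\theta'\mapsto y_i/A_{i,j_i}(\theta)$ has gradient $a_i(\theta)+O(e^{-c\ell})$ throughout $Q$.

For $i\neq i'$, complete these two functions with $p-2$ orthonormal linear coordinates orthogonal to $a_i(\theta)$ and $a_{i'}(\theta)$. The derivative of the resulting map is within $O(e^{-c\ell})$ of a constant matrix with bounded norm and bounded inverse. So the map is injective, its Jacobian is constant up to a factor $1+O(e^{-c\ell})$, and it is within $O(e^{-c\ell}2^{-s})$ of an affine map.

The image of $\theta'$ is therefore within $O(e^{-c\ell})$, in total variation, of the uniform law on a parallelepiped. The same holds for the uniform law on the grid cubes of side $2^{-s-\ell}$ inside that parallelepiped. On each grid cube, $y_i$ and $y_{i'}$ are independent and uniform on intervals of length at least $2^{-4\ell}$.

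Set $z_i=T_\theta^{C_2\ell}y_i$ for a large integer $C_2$. By Assumption 2, the law of $(z_i,z_{i'})$ is within $O(e^{-c\ell})$ of $\rho_\theta\otimes\rho_\theta$. The same argument with one function shows that each $z_i$ is that close in law to $\rho_\theta$. This covers the case $r=1$.

**Step 4.2.** Define
$$\tau(z)=\min\{j:|(T_\theta^j)'(z)|\ge2^K\},\qquad\Psi(z)=\sum_{j<\tau(z)}\bar g_\theta(T_\theta^jz).$$
Let $\theta'$ be good. For $j=O(K)$, induction gives $|T_\theta^jy_i-\xi_{i,j_i+j}(\theta')|\le C^j2^{-s}$. This is much smaller than $2^{-\ell}$, because $K=o(s)$, so the two orbits use the same branches.

The sums defining $\Psi(z_i)$ and $V_i(s+K)-V_i(s)$ at $\theta'$ thus run along nearly identical orbits. Their first and last indices differ by $O(\ell)$. By (8) and Lemma 5(c),
$$\Delta=-\sum_iJ_i(\theta)\,\Psi(z_i)\,a_i(\theta)^\top+O(\ell). \tag{11}$$
Both sides are $O(M)$ for bad $\theta'$, so (11) holds in $L^2$.

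**Step 4.3.** Let $z\sim\rho_\theta$ and $l_0=\lfloor K\log2/\lambda\rfloor$. We have $\tau\le CK$ and
$$\lambda\tau-K\log2=O(1)-\sum_{j<\tau}\big(\log|T_\theta'(T_\theta^jz)|-\lambda\big).$$
Lemma 1(c) gives $\|\tau-l_0\|_{L^q}\le C_q\sqrt K$. Hence $|\tau-l_0|\le K^{2/3}$ except with probability $O(K^{-10})$.

Apply the maximal inequality on that window. It shows that $\Psi$ differs from $\sum_{j<l_0}\bar g_\theta(T_\theta^jz)$ by $O(K^{1/3})$ in $L^2$. Therefore
$$\mathbb E\Psi=O(K^{1/3}),\qquad\mathbb E\Psi\Psi^\top=\frac{K\log2}{\lambda}\,\Sigma+O(K^{5/6}).$$
By Step 4.1 and the bound $\|\Psi\|\le CK$, the cross terms $\mathbb E\Psi(z_i)\Psi(z_{i'})^\top$ are $O(K^{2/3})$. Substituting into (11) proves (10).

**Step 5. Central limit theorem.** Choose an integer $s_0\in[M^{1/3},M^{1/3}+K]$ such that $K$ divides $M-s_0$. Split $D_M-D_{s_0}$ into increments over blocks of length $K$.

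On each cube of generation $s_0$, let $C_0$ be the value of $\Sigma\otimes\Lambda$ at one good point, or zero if there is none. By Lemmas 1(b) and 5(c), $\Sigma\otimes\Lambda=C_0+O(e^{-c\ell})$ throughout any cube with a good point. By Markov's inequality, the cubes excluded in Step 4 have total measure $O(e^{-c\ell})$. So the conditional covariance of each increment is $(K\log4)\,C_0$, with an error of $O(K^{5/6})$ in $L^1$.

Let $F$ have three bounded derivatives. Following Lindeberg, replace the increments, from last to first, by conditionally independent Gaussians with covariance $(K\log4)\,C_0$. In each Taylor expansion the first-order term vanishes by the martingale property. The second-order term is controlled by (10), and the third-order term by (9). We also discard $D_{s_0}=O(s_0)$. The total error is at most a multiple of $\|F\|_{C^3}$ times
$$\frac MK\Big(\frac{K^{5/6}}M+\frac{\ell^3K^{3/2}}{M^{3/2}}\Big)+\frac{s_0}{\sqrt M}=O(M^{-1/24}).$$
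With $\bar F(\theta)=\mathbb E_\Xi F(\Sigma(\theta)^{1/2}\Xi\Lambda(\theta)^{1/2})$, we have shown that
$$\mathbb E\Big|\mathbb E\big[F\big(D_M/\sqrt{M\log4}\big)\mid\mathcal F_{s_0}\big]-\bar F(\theta)\Big|\le C\|F\|_{C^3}M^{-1/24}. \tag{12}$$
As $s_0\to\infty$, every integrable function of $\theta$ is approximated in $L^1$ by $\mathcal F_{s_0}$-measurable ones. This proves (b).

**Step 6. Transience.** Suppose $\Sigma(\theta^*)\succ0$, and shrink $Q^*$ so that $\Sigma\succeq cI$ on it. If $\varsigma(\Xi)\le\eta$, then some column of $\Xi$ is within $\sqrt p\,\eta$ of the span of the others. That distance has the law of $\chi_{k-p+1}$. As $k\ge p+2$, this event has probability at most $C\eta^3$ for $\eta\le1$.

Take $\eta=M^{-1/200}$. Since $\varsigma$ is Lipschitz, there is a smooth $F$ with $1_{\{\varsigma\le2\eta\}}\le F\le1_{\{\varsigma\le4\eta\}}$ and $\|F\|_{C^3}\le C\eta^{-3}$. By (12), for every integer $s\in[M,2M]$,
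$$\Pr\big(\varsigma(D_s)\le2\eta\sqrt M\big)\le C\eta^3+C\eta^{-3}M^{-1/24}\le C\eta^3 .$$

Cover $[M,2M]$ by $O(\eta^{-5/2})$ intervals of length $\lceil\eta^{5/2}M\rceil$. By (9) with $q=16$, the probability that $D_s$ moves by more than $\eta\sqrt M$ within one interval is at most $C\ell^{16}\eta^4\le C\eta^3$. A union bound gives
$$\Pr\Big(\min_{M\le s\le2M}\varsigma(D_s)\le\eta\sqrt M\Big)\le C\eta^{1/2}.$$
This is summable over $M=2^j$, and $\eta\sqrt M=M^{0.495}$. Borel–Cantelli gives the first claim of (c). For the second, apply (a) with $M$ chosen so that $2^{-M-1}<\|h\|\le2^{-M}$. ∎

## C. Proof of Theorem 2

Fix an interior $\theta_0$ that satisfies (1) and the conclusions of Theorem 1(a) and (c). Write $M=M_n$. There are three steps.

**Step 1. Rescaling.** Theorem 1(c), condition (1) and compactness give
$$\|\Phi(\theta)-\Phi(\theta_0)\|\ge c\|\theta-\theta_0\|\qquad\text{for all }\theta\in\Theta. \tag{13}$$
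The eigenvalues of $\mathcal I_n$ lie between $cnM^{0.98}$ and $CnM^2$. Put
$$\theta_u=\theta_0+\mathcal I_n^{-1/2}u,\qquad\delta_n(u)=\sqrt n\big(\Phi(\theta_u)-\Phi(\theta_0)\big),\qquad O_n=\sqrt n\,\Gamma^{-1/2}D\,\mathcal I_n^{-1/2}.$$
The columns of $O_n$ are orthonormal. For $1/M\le\|u\|\le M^2$, Theorem 1(a) gives
$$\delta_n(u)=\Gamma^{1/2}O_nu+O\big(\|u\|M^{-0.49}\log^2M\big). \tag{14}$$
For $\|u\|>M^2$, (13) gives $\|\delta_n(u)\|\ge c\|u\|/M\ge c\|u\|^{1/2}$. Thus $\|\delta_n(u)\|\ge c\|u\|^{1/2}$ whenever $\|u\|\ge1$ and $\theta_u\in\Theta$.

**Step 2. The posterior.** First use the densities of Lemma 2 in place of the true laws. Given $y=\sqrt n(S_n-\Phi(\theta_0))$, the posterior density of $u$ is proportional to
$$\pi(\theta_u)\,q_{n,\theta_u}\big(y-\delta_n(u)\big). \tag{15}$$
Restrict $y$ to a bounded set. By Step 1 and Lemma 2(b), the function (15) is at most $C(1+\|u\|)^{-p-1}$.

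Let $\phi_\Gamma$ be the $\mathcal N(0,\Gamma)$ density. By (14) and Lemma 2(c), for each $u\neq0$ the function (15) differs by $o(1)$ from
$$\pi(\theta_0)\,\phi_\Gamma\big(y-\Gamma^{1/2}O_nu\big),$$
uniformly in $y$. By dominated convergence, the difference tends to zero in $L^1(du)$. The last function has mass bounded below, and it is proportional to the $\mathcal N(O_n^\top\Gamma^{-1/2}y,I_p)$ density. In the original coordinates this law is $\mathcal N(\hat\theta_n,\mathcal I_n^{-1})$.

Now return to the true posterior. The true and modified joint laws of $(\theta,y)$ are within $Ce^{-cn}$ in total variation. So the two posteriors are within $Ce^{-cn}$ on average under the modified marginal of $y$. On our bounded set, that marginal has density at least $c\det\mathcal I_n^{-1/2}\ge cn^{-p}$, while $q_{n,\theta_0}\le C$. The average discrepancy on this set under $q_{n,\theta_0}$ is therefore $O(n^pe^{-cn})$.

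Lemma 2(a) and tightness of $y$ give the first part of (2). By Lemma 2(c), $\mathcal I_n^{1/2}(\hat\theta_n-\theta_0)=O_n^\top\Gamma^{-1/2}y$ converges to $\zeta$ in total variation. This is the second part.

**Step 3. Averaging over $\theta_0$.** Since $M_n\log4\sim\log n$, Theorem 1(b) gives the first part of (3). The limit is almost surely invertible.

By Step 2, $\mathcal I_n^{1/2}(\hat\theta_n-\theta_0)$ is asymptotically standard normal given $\theta_0$. It is therefore asymptotically independent of $\mathcal I_n$, which is a function of $\theta_0$. Finally, (2) gives $\|\bar\theta_n-\hat\theta_n\|=o_{\mathbb P}(\|\mathcal I_n^{-1/2}\|)$. The second part of (3) follows. ∎

## D. Proof of Theorem 3

There are two steps.

**Step 1. Fixed features.** Draw $\theta\sim\pi$ and, independently, $u\sim\mathcal N(0,\eta^{-1}I_p)$. Set $\theta_0=\theta+u/\sqrt{n\log n}$. The law of $\theta_0$ tends to $\pi$ in total variation, so we may use it in place of $\pi$. Revealing $\theta$ can only help the estimator, whose task is then to estimate $u$ within distance $x$.

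Put $G_n=D_{M_n}(\theta)/\sqrt{\log n}$. For almost every $(\theta,u)$, Theorem 1(a) gives $\sqrt n(\Phi(\theta_0)-\Phi(\theta))=G_nu+o(1)$. By Lemma 2, the law of $\sqrt n(S_n-\Phi(\theta))$ is then within $o(1)$ of $\mathcal N(G_nu,\Gamma(\theta))$ in total variation. By bounded convergence, we may replace the sketch by this Gaussian observation.

The posterior of $u$ is now Gaussian with precision $G_n^\top\Gamma^{-1}G_n+\eta I$. For a positive definite matrix $P$, let $\beta_x(P)$ be the $\mathcal N(0,P^{-1})$ measure of the centered ball of radius $x$. Anderson's (1955) inequality says that no translate of this ball has larger measure, and that $\beta_x$ increases with $P$.

The probability of success is thus at most $\mathbb E\beta_x(G_n^\top\Gamma^{-1}G_n+\eta I)+o(1)$. By Theorem 1(b), this converges to
$$\mathbb E\beta_x\big(\Lambda^{1/2}\Xi^\top R\,\Xi\Lambda^{1/2}+\eta I\big)\le\mathbb E\beta_x\big(\Lambda^{1/2}\Xi^\top\Xi\Lambda^{1/2}+\eta I\big),$$
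where we used $R\preceq I$. As $\eta\to0$, the right side tends to $\mathbb P(\|\Lambda^{-1/2}(\Xi^\top\Xi)^{-1/2}\zeta\|\le x)$.

The vector $(\Xi^\top\Xi)^{-1/2}\zeta$ is rotation invariant. For a unit vector $v$, the variable $1/(v^\top(\Xi^\top\Xi)^{-1}v)$ is $\chi^2_{k-p+1}$. So this vector has the law of $\zeta/\chi_{k-p+1}$, and the bound is $F_k(x)$.

**Step 2. Features that change with $n$.** Pass to a subsequence that attains the limit superior and along which $\varphi_n\to\varphi$ locally in $C^1$. The good sets do not depend on the features, and the estimates (5), (8) and (12) are uniform over the class. The matrices $\Sigma$ and $\Gamma$ converge by dominated convergence. The construction in Lemma 2 persists under small $C^1$ perturbations of $\varphi$, so that lemma holds along $\varphi_n$. Step 1 now applies unchanged. ∎

## E. Proof of Theorem 4

Gaussian noise multiplies the $i$-th coordinate of $g_\theta$ by $\exp(-\sigma^2\|\Omega_i\|^2/2)$. So condition (1) does not depend on $\sigma$, and we check it with $\sigma=0$. By Fubini's theorem, it suffices to fix $\theta_0$ and prove (1) for almost every draw. Write $g_{\theta,\vartheta}$ for the function $g_\theta$ of a single feature. There are three steps.

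**Step 1. Nondegeneracy.** Let $\langle\cdot,\cdot\rangle_0$ be the asymptotic covariance of Birkhoff sums under $T_{\theta_0}$. This is a bounded, positive semidefinite form on $BV$.

Choose distinct continuity points $y_1,\ldots,y_k$ of $\rho_{\theta_0}$ at which it is positive. Require that their orbits avoid $\mathcal B$, and that $T_{\theta_0}^jy_u\ne y_v$ for all $j\ge1$ and all $u,v$. Almost every tuple drawn from $\rho_{\theta_0}$ has these properties.

Let $w_u$ be a fixed smooth bump, rescaled to width $\epsilon$ and centered at $y_u$. The covariance of $w_u$ and $w_v\circ T_{\theta_0}^j$ is $O(\gamma^j\epsilon)$ by Assumption 2. For each fixed $j\ge1$ it is $O(\epsilon^2)$, since the supports are disjoint for small $\epsilon$. So the matrix $\epsilon^{-1}\langle w_u,w_v\rangle_0$ tends to a positive diagonal matrix.

By Assumption 5, the functions $g_{\theta_0,\vartheta}$ include every $\cos(\omega z+\alpha)$. Their closed span in $BV$ contains all polynomials, and hence all $C^1$ functions. So the form has rank at least $k$ on their span, and some $k$ of them have a nonsingular Gram matrix. The determinant of $\Sigma(\theta_0)$ is therefore a nonzero real analytic function of $(\vartheta_1,\ldots,\vartheta_k)$. It vanishes with probability zero.

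**Step 2. Identification.** We use a covering argument in the style of Sauer et al. (1991). Let
$$F(\theta,\vartheta)=\int g_{\theta,\vartheta}\rho_\theta-\int g_{\theta_0,\vartheta}\rho_{\theta_0}.$$
This function is analytic in $\vartheta$. For $\theta\neq\theta_0$ it is not identically zero, by Assumption 5 and uniqueness of characteristic functions. By Lemma 1(a), each of its $\vartheta$-derivatives has modulus of continuity $C\delta\log(1/\delta)$ in $\theta$, locally uniformly in $\vartheta$.

Suppose $\theta\neq\theta_0$ and $F(\theta,\vartheta)=0$. Then some $\vartheta$-derivative $F_1$ of $F$, possibly $F$ itself, vanishes at $(\theta,\vartheta)$ while one of its partial derivatives in $\vartheta$ does not. The point lies in a product $B\times B'$ of boxes, from a fixed countable basis, on which that partial derivative is bounded away from zero. There are countably many such choices. Fix one for each of the $k$ features.

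Cover $\Theta$ by $O(\delta^{-p})$ cubes of side $\delta$. For one feature and one cube, consider the event that $\vartheta\in B'$ and $F_1(\cdot,\vartheta)$ vanishes somewhere in the intersection of the cube with $B$. On this event, $|F_1(\cdot,\vartheta)|\le C\delta\log(1/\delta)$ at a fixed point of that intersection. By the bound on the partial derivative, the event has probability $O(\delta\log(1/\delta))$.

By independence, the probability of a common zero for the fixed choices is $O(\delta^{k-p}\log^k(1/\delta))$. This tends to zero with $\delta$. A countable union over the choices completes the proof of (1).

**Step 3. Small noise.** If the features were not admissible, some $v\neq0$ would give $(n-m)v^\top S_n$ bounded variance. This contradicts $\Gamma\succeq\Sigma\succ0$. So Theorem 2 applies for every $\sigma>0$.

For almost every $\theta_0$, the matrix $\Sigma(\theta_0)$ tends to its positive definite noiseless value as $\sigma\to0$. By Lemma 1(b), $R=I-O(\sigma^2)$. The limit in (3) therefore converges almost surely to $\Lambda^{-1/2}(\Xi^\top\Xi)^{-1/2}\zeta$. The norm of this vector has the continuous distribution function $F_k$. The final claim follows from Theorem 3 and $F_k(x)>F_{k-1}(x)$. ∎
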